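# An Inertia Dichotomy for Lowest-rank Semidefinite Solutions of Lyapunov Equations with Symmetric Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract**—Luo, Tao and Xiu proved that a lowest-rank solution of a Lyapunov equation over a symmetric cone can be found efficiently when the right-hand side belongs to the cone. We determine, in terms of inertia, how far this hypothesis can be relaxed over the real semidefinite cone. Consider feasible systems $AX+XA=B$, $X\succeq0$, of order $n$, where $A$ and $B$ are rational and symmetric and $B$ has $\pi$ positive and $\nu$ negative eigenvalues. The lowest rank is computable in polynomial time if $\pi\nu\le1$. For every other fixed pair $(\pi,\nu)$ it is NP-hard to compute, even with additive error $n^{1-\delta}$ for any fixed $0<\delta<1$. Hardness therefore begins at right-hand sides of rank three.

If $\pi,\nu\ge2$, and thus already for rank four, it is NP-hard to distinguish lowest rank at most $n/2+n^\delta$ from lowest rank at least $n-n^\delta$. This matches the factor two that trace minimization always attains. The same results hold for $X-HXH=B$ with $H$ symmetric and $I+H$ nonsingular.

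**Index Terms**—Lyapunov Equation, Lowest-rank Solution, Inertia, NP-hardness, Inner Function

## I. INTRODUCTION

The right-hand side of a Lyapunov equation arising in control usually has small rank, and many algorithms for low-rank approximate solutions rely on this, see for example [11]. When the equation is singular it may have many semidefinite solutions, and one can ask for an exact solution of lowest rank. This paper studies whether a right-hand side of small rank makes that problem tractable.

Mesbahi and Papavassilopoulos [13] showed that trace minimization finds a lowest-rank solution of a class of discrete Lyapunov inequalities. Following a suggestion of Recht, Fazel and Parrilo [14], Luo, Tao and Xiu [12] treated continuous and discrete Lyapunov equations in Euclidean Jordan algebras. In the algebra $\mathbb S^n$ of real symmetric matrices, their continuous problem is, up to a factor $2$ in $B$,

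$$(P_0)\qquad \min\ \operatorname{rank}X\quad\text{s.t.}\quad AX+XA=B,\ \ X\succeq0,$$

and their discrete problem includes

$$(\hat P_0)\qquad \min\ \operatorname{rank}X\quad\text{s.t.}\quad X-HXH=B,\ \ X\succeq0,$$

with $A,H,B\in\mathbb S^n$. They proved that a feasible instance with $B\succeq0$ has a unique optimal solution, which also minimizes the trace.

The closest hardness results that we know concern semidefinite matrix completion. Eisenberg-Nagy, Laurent and Varvitsiotis [6] and Hardt, Meka, Raghavendra and Weitz [8] proved NP-hardness for general patterns of missing entries. Tunçel, Vavasis and Xu [15] did so when only the diagonal is missing. These reductions store a combinatorial problem in an unstructured matrix. They do not apply when $A$ is diagonal and $B$ has bounded rank, since the instance is then described by $O(n)$ numbers. Such instances are closer to Nevanlinna–Pick interpolation with minimal degree, for which Bolotnikov [5] records several open problems.

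We classify $(P_0)$ by the numbers $\pi$ and $\nu$ of positive and negative eigenvalues of $B$.

1. Tractability extends to exactly one indefinite case, $(\pi,\nu)=(1,1)$, unless P $=$ NP. In that case the lowest rank is given by a Krylov formula and there are at most two optimal solutions.
2. For $(\pi,\nu)=(2,1)$ the problem is NP-hard, even with additive error $n^{1-\delta}$.
3. For $(\pi,\nu)=(2,2)$ it is NP-hard to approximate within any constant factor below two, even for $A=\operatorname{diag}(1,\dots,N+1,-1,\dots,-N)$. The constant two is best possible.

Our tools are classical: realization of inner functions [1], [2], [4], Schur complements of matrices with displacement structure [9], Darlington synthesis [3], and Hermite's stability criterion [10]. The first result is essentially scalar interpolation theory in Krylov form. A multiplicative partition problem was recently used in [16] to prove hardness of $H_\infty$ rational approximation, and we start from the related Subset Product problem. The main new ingredient is a family of equations in which every semidefinite solution either has almost full rank or encodes a divisor of a prescribed inner function.

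Section II collects facts on inner functions and gives a method for constructing equations. Sections III and IV treat the continuous and discrete cases, and Section V lists what remains open.

## II. PRELIMINARIES

All inputs are rational and written in binary. Our reductions start from **Subset Product**: given integers $k_0,k_1,\dots,k_m\ge2$, decide whether $\prod_{j\in T}k_j=k_0$ for some $T\subseteq\{1,\dots,m\}$. This problem is NP-complete [7, Problem SP14].

### A. Inner Functions

Polynomials and rational functions have real coefficients, and $f_*(\lambda):=f(-\lambda)$. A nonzero polynomial is *Hurwitz* if all its zeros have negative real part. A square rational matrix function $S$ is *inner* if it has no pole in the closed right half-plane and is unitary on the imaginary axis. The scalar inner functions are the functions $\pm\psi_*/\psi$ with $\psi$ Hurwitz. We write

$$\beta_\alpha(\lambda):=\frac{\lambda-\alpha}{\lambda+\alpha},\qquad\alpha>0.$$

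We use the following standard facts, see [2], [4].

- The McMillan degree $\deg S$ of an inner function equals the degree of $\det S$.
- For $\lambda_i>0$, the block matrix $\big[(I-S(\lambda_i)S(\lambda_j)^\top)/(\lambda_i+\lambda_j)\big]$ is positive semidefinite of rank at most $\deg S$.
- If $O=(O_{kl})_{k,l=1}^2$ is an orthogonal matrix with $O_{11}$ of order $d$, then $O_{22}+\beta_1O_{21}(I-\beta_1O_{11})^{-1}O_{12}$ is inner of degree at most $d$.

Let $S$ be $2\times2$ and inner, and put $\Delta:=\det S$. From $S_*^\top=S^{-1}$ we get

$$(S_{12})_*=-S_{21}/\Delta,\quad (S_{21})_*=-S_{12}/\Delta,\quad (S_{11})_*=S_{22}/\Delta,\quad (S_{22})_*=S_{11}/\Delta. \tag{2.1}$$

So each entry of $S$ is $\Delta$ times a function with no pole in the left half-plane. We denote the monic denominator of $\Delta$ by $\chi$. It follows that $\chi\Delta$ and all $\chi S_{kl}$ are polynomials of degree at most $\deg S$.

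The next lemma is the usual "lurking isometry" argument [1].

**Lemma 2.1:** Let $\lambda_i>0$ and $u_i,v_i\in\mathbb R^{1\times2}$ be finitely many data, and put

$$Z:=\left[\frac{u_iu_j^\top-v_iv_j^\top}{\lambda_i+\lambda_j}\right].$$

Then $Z\succeq0$ and $\operatorname{rank}Z\le d$ if and only if some $2\times2$ inner function $S$ of degree at most $d$ satisfies $u_iS(\lambda_i)=v_i$ for all $i$.

*Proof:* Sufficiency follows from the second fact above. For necessity, write $Z_{ij}=x_ix_j^\top$ with $x_i\in\mathbb R^{1\times d}$. Put $y_i:=(\lambda_i+1)x_i/\sqrt2$ and $z_i:=\beta_1(\lambda_i)$. Then

$$(1-z_iz_j)y_iy_j^\top=u_iu_j^\top-v_iv_j^\top.$$

The rows $(z_iy_i,u_i)$ and the rows $(y_i,v_i)$ thus have the same Gram matrix, so $(z_iy_i,u_i)O=(y_i,v_i)$ for an orthogonal $O$. Since $|z_i|<1$, we can eliminate $y_i$, and the third fact gives $S$. ■

**Lemma 2.2:** If a $2\times2$ matrix $S$ and numbers $t,\xi,\vartheta$ satisfy $(1,t\xi)S=(\xi,t\vartheta)$, then

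$$S_{12}+t(\det S-\vartheta)+t^2\vartheta S_{21}=0.$$

*Proof:* The left side is the determinant of $\begin{pmatrix}S_{11}&S_{12}-t\vartheta\\ tS_{21}-1&tS_{22}\end{pmatrix}$, and $(1,\xi)$ lies in the left kernel of this matrix. ■

### B. Constructing Lyapunov Equations

Let $J:=\operatorname{diag}(1,1,-1,-1)$. Suppose that we are given the following rational data:

- distinct positive nodes $\lambda_1,\dots,\lambda_{N+\ell}$, where $\ell\ge0$;
- rows $g_1,\dots,g_{N+\ell}\in\mathbb Q^{1\times4}$;
- rows $w_i=(0,t_i,1,0)$ for $1\le i\le N$.

For $\xi\in\mathbb R^N$, define $u_i,v_i\in\mathbb R^{1\times2}$ by

$$(u_i,v_i):=g_i+\xi_iw_i\quad(i\le N),\qquad (u_i,v_i):=g_i\quad(i>N).$$

Let $Z(\xi)$ be the corresponding matrix of Lemma 2.1.

**Lemma 2.3:** Assume that $R:=[(1-t_it_j)/(\lambda_i+\lambda_j)]_{i,j\le N}$ is positive definite. Let

$$A:=\operatorname{diag}(\lambda_1,\dots,\lambda_{N+\ell},-\lambda_1,\dots,-\lambda_N).$$

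One can compute in polynomial time a symmetric matrix $B$ with the following properties.

(i) The feasible matrices $X$ of $(P_0)$ correspond bijectively to the vectors $\xi$ with $Z(\xi)\succeq0$, and $\operatorname{rank}X=N+\operatorname{rank}Z(\xi)$.

(ii) $B$ has as many positive and negative eigenvalues as the restriction of $J$ to the span of all $g_i$ and $w_i$.

*Proof:* Write $A=\operatorname{diag}(\Lambda,-\Lambda_0)$, and let $G$ and $W$ have rows $g_i$ and $w_i$. Put $Q:=R^{-1}$, and let $C$ solve $\Lambda C+C\Lambda_0=GJW^\top$. Define

$$F=\begin{pmatrix}F_1\\F_2\end{pmatrix}:=\begin{pmatrix}I&CQ\\0&Q\end{pmatrix}\begin{pmatrix}G\\W\end{pmatrix},\qquad B:=FJF^\top.$$

The first factor of $F$ is invertible, which gives (ii).

Since $\Lambda_0R+R\Lambda_0=-WJW^\top$, we have $-\Lambda_0Q-Q\Lambda_0=F_2JF_2^\top$. Consequently

$$\Lambda CQ-CQ\Lambda_0=(\Lambda C+C\Lambda_0)Q-C(\Lambda_0Q+Q\Lambda_0)=F_1JF_2^\top.$$

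The symmetric solutions of $AX+XA=B$ can now be listed. The block $X_{11}$ is uniquely determined, $X_{22}=Q$, and $X_{12}=CQ-\Xi$, where $\Xi$ has arbitrary entries $\xi_i$ in the positions $(i,i)$ and zeros elsewhere.

Let $E:=(I,\,-X_{12}R)$ and $Z:=X_{11}-X_{12}RX_{12}^\top$. Then $EX=(Z,0)$ and $EF=G+\Xi W$. Multiplying the equation by $E$ on the left and $E^\top$ on the right gives

$$\Lambda Z+Z\Lambda=(G+\Xi W)J(G+\Xi W)^\top.$$

Hence $Z=Z(\xi)$. As $Z$ is the Schur complement of $Q\succ0$ in $X$, (i) follows. ■

To check definiteness we use the positive definite Cauchy matrix $\Gamma:=[1/(i+j)]_{i,j=1}^{N+1}$ and the number

$$\epsilon_N:=\frac1{2(N+1)\operatorname{tr}\Gamma^{-1}}\le\frac12,$$

which can be computed in time polynomial in $N$.

**Lemma 2.4:** If $\rho\ge1/2$, $E_{ij}=E_{ji}$ and $|E_{ij}|\le\epsilon_N$, then the matrix $[(\rho+E_{ij})/(i+j)]$ of order $N$ or $N+1$ is positive definite.

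*Proof:* The least eigenvalue of $\rho\Gamma$ is at least $1/(2\operatorname{tr}\Gamma^{-1})$. The perturbation has norm at most $(N+1)\epsilon_N/2$, which is smaller. ■

## III. CONTINUOUS CASE

Let $r(A,B)$ denote the optimal value of $(P_0)$. This section proves the following theorem.

**Theorem 3.1:** Fix integers $\pi,\nu\ge0$ and a number $0<\delta<1$. Consider the feasible instances of $(P_0)$ with rational $A,B\in\mathbb S^n$ in which $B$ has $\pi$ positive and $\nu$ negative eigenvalues.

(i) If $\pi\nu\le1$, then $r(A,B)$ and an optimal solution can be computed in polynomial time. The entries of this solution lie in $\mathbb Q$ or in a quadratic extension of $\mathbb Q$.

(ii) If $\pi\nu\ge2$, it is NP-hard to approximate $r(A,B)$ with additive error $n^{1-\delta}$.

(iii) If $\pi,\nu\ge2$, it is NP-hard to distinguish $r(A,B)\le n/2+n^\delta$ from $r(A,B)\ge n-n^\delta$. In particular, approximation within any constant factor below two is NP-hard.

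Parts (ii) and (iii) hold even for diagonal nonsingular $A$.

We treat right-hand sides of rank two, four and three in that order, since the rank-four construction is the simpler of the two reductions.

### A. Rank Two

A matrix with $(\pi,\nu)=(1,1)$ can be written as $B=ef^\top+fe^\top$ with $e,f$ linearly independent. Consider the two sequences

$$e,\ Af,\ A^2e,\ A^3f,\ \dots\qquad\text{and}\qquad f,\ Ae,\ A^2f,\ A^3e,\ \dots \tag{3.1}$$

**Proposition 3.2:** Let $B$ have this form, and let $(P_0)$ be feasible. Then $r(A,B)$ is the least $d$ for which the first $d+1$ terms of one of the sequences (3.1) are linearly dependent. There are at most two optimal solutions.

*Proof:* Let $c_{\rm ev}$ and $c_{\rm od}$ be the even and odd parts of a polynomial $c$. Define the linear spaces

$$\mathcal V_1:=\{c:\ c_{\rm ev}(A)e=c_{\rm od}(A)f\},\qquad \mathcal V_2:=\{c:\ c_{\rm ev}(A)f=c_{\rm od}(A)e\}.$$

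We must show that $r:=r(A,B)$ is the least degree of a nonzero element of $\mathcal V_1\cup\mathcal V_2$.

*Step 1: A Hurwitz polynomial $c\in\mathcal V_1\cup\mathcal V_2$ of degree $d$ gives a feasible matrix of rank at most $d$.* By symmetry, let $c\in\mathcal V_1$. Its even and odd parts are coprime, so $\phi_1c_{\rm od}+\phi_2c_{\rm ev}=1$ for some polynomials $\phi_1,\phi_2$. The vector $y:=\phi_1(A)e+\phi_2(A)f$ satisfies $c_{\rm od}(A)y=e$ and $c_{\rm ev}(A)y=f$. Write

$$\frac{c_{\rm ev}(\lambda)c_{\rm od}(\mu)+c_{\rm od}(\lambda)c_{\rm ev}(\mu)}{\lambda+\mu}=\sum_{k,l=0}^{d-1}h_{kl}\lambda^k\mu^l.$$

By Hermite's criterion [10, Ch. 13], the matrix $(h_{kl})$ is positive definite when $c$ is Hurwitz. Therefore

$$X:=\sum_{k,l=0}^{d-1}h_{kl}A^kyy^\top A^l \tag{3.2}$$

is feasible and has rank at most $d$.

*Step 2: An optimal solution gives a monic Hurwitz polynomial of degree $r$ in $\mathcal V_1\cup\mathcal V_2$.* Let $X=YY^\top$ be optimal, where $Y$ has $r$ columns. For $z\in\ker X$ we have $0=z^\top Bz=2(z^\top e)(z^\top f)$. Hence the range of $X$ contains $e$ or $f$. Say $e=Y\eta$.

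The matrix $Y':=AY-f\eta^\top$ satisfies $Y'Y^\top+YY'^\top=0$. Since $Y$ has full column rank, there is a skew-symmetric $\Omega$ with

$$AY-Y\Omega=f\eta^\top,\qquad Y\eta=e. \tag{3.3}$$

Conversely, (3.3) with any skew-symmetric $\Omega$ makes $YY^\top$ feasible. We may restrict (3.3) to the span of $\eta,\Omega\eta,\dots$, so optimality forces this span to be $\mathbb R^r$.

Put $p:=\det(\lambda I-\Omega)$ and $q:=\eta^\top\operatorname{adj}(\lambda I-\Omega)\eta$. These polynomials have the parities of $r$ and $r-1$, and

$$c:=p+q=\det(\lambda I-\Omega+\eta\eta^\top).$$

If $x$ is a complex unit eigenvector of $\Omega-\eta\eta^\top$, its eigenvalue has real part $-|\eta^\top x|^2$. This is negative, because otherwise $x$ would be an eigenvector of $\Omega$ orthogonal to all $\Omega^k\eta$. So $c$ is Hurwitz.

If $Az=\lambda z$, then (3.3) gives $z^\top Y(\lambda I-\Omega)=(z^\top f)\eta^\top$. Multiplying by $\operatorname{adj}(\lambda I-\Omega)\eta$ yields $p(\lambda)z^\top e=q(\lambda)z^\top f$. Thus $p(A)e=q(A)f$, and $c\in\mathcal V_i$, where $i$ is determined by the parity of $r$.

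*Step 3: Every element of $\mathcal V_i$ of degree at most $r$ is a scalar multiple of $c$.* Otherwise $\mathcal V_i$ contains a polynomial $\tilde c$ of degree at most $r$ that vanishes at $0$ and has a negative coefficient. For large $x>0$, the polynomial $c+x\tilde c$ has coefficients of both signs and is not Hurwitz.

Let $c'$ be the first member of this ray that is not a Hurwitz polynomial of degree $r$. Then $c'(0)\ne0$, and by continuity $c'$ has no zero in the open right half-plane. Since $A$ is symmetric, $A^2+\omega^2I$ is invertible for real $\omega\neq0$. We can therefore cancel all factors $\lambda^2+\omega^2$ from $c'$ without leaving $\mathcal V_i$. The result is Hurwitz of degree less than $r$, which contradicts Step 1.

In particular, $\mathcal V_i$ has no nonzero element of degree less than $r$. If the other space had one, its product with $\lambda$ would be a nonzero element of $\mathcal V_i$ of degree at most $r$ vanishing at $0$. Step 3 excludes this, and the formula for $r$ follows.

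Finally, by Step 3, all optimal solutions whose range contains $e$ give the same $c$. They thus give the same function $q/p=\eta^\top(\lambda I-\Omega)^{-1}\eta$ and the same numbers $\eta^\top\Omega^k\eta$. These numbers determine the Gram matrix of the basis $\eta,\dots,\Omega^{r-1}\eta$. Through (3.3) they also determine the image of this basis under $Y$, and hence $YY^\top$. The same argument applies to $f$, so there are at most two optimal solutions. ■

**Example 3.3:** For $A=\operatorname{diag}(1,-1)$ and $B=2A$, the feasible matrices are $\begin{pmatrix}1&x\\x&1\end{pmatrix}$ with $|x|\le1$. Two of them have rank one, and all have the same trace. So the uniqueness and exact relaxation proved in [12] both fail for $(\pi,\nu)=(1,1)$, although the problem remains tractable.

### B. Rank Four

The reduction rests on the following rigidity property. The pole of $t$ in the right half-plane is what makes it work.

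**Lemma 3.4:** Let $\Theta$ be a scalar inner function with $\Theta(1/2)\ne0$. Let $0<\tau<1$ and $t:=\tau/\beta_{1/2}$. If a $2\times2$ inner function $S$ with determinant $\Delta$ satisfies

$$S_{12}+t(\Delta-\Theta)+t^2\Theta S_{21}\equiv0, \tag{3.4}$$

then $S$ is diagonal and $\Delta=\Theta$.

*Proof:* Write $\beta:=\beta_{1/2}$. Multiplying (3.4) by $\beta^2$ gives

$$\beta^2S_{12}+\tau\beta(\Delta-\Theta)+\tau^2\Theta S_{21}=0.$$

Replace $\lambda$ by $-\lambda$, use (2.1), and multiply by $-\beta^2\Theta\Delta$. This gives

$$\Theta S_{21}+\tau\beta(\Delta-\Theta)+\tau^2\beta^2S_{12}=0.$$

Subtracting the two identities yields $\beta^2S_{12}=\Theta S_{21}$. Since $\beta$ and $\Theta$ have no common zero, the function $\sigma:=S_{12}/\Theta=S_{21}/\beta^2$ has no pole in the closed right half-plane. The first identity becomes

$$\Delta/\Theta=1-(\tau+\tau^{-1})\beta\sigma.$$

So $\Delta/\Theta$ is inner and takes the value $1$ at $\lambda=1/2$. By the maximum principle it is identically $1$, and then $\sigma=0$. ■

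**Proposition 3.5:** Let $k_0,\dots,k_m$ be an instance of Subset Product, let $N\ge m+2$, and put

$$n:=2N+1,\qquad A:=\operatorname{diag}(1,\dots,N+1,-1,\dots,-N).$$

In time polynomial in $N$ and the input length, one can compute $B\in\mathbb S^n$ with $(\pi,\nu)=(2,2)$ such that $(P_0)$ is feasible and

- $r(A,B)\le N+m$ for a yes-instance;
- $r(A,B)\ge n-m-2$ for a no-instance.

*Proof:* For $1\le j\le m$, put

$$\alpha_j:=(N+1)\frac{k_j-1}{k_j+1}\ge1,$$

so that $\beta_{\alpha_j}(N+1)=1/k_j$. Let

$$\Theta:=\prod_{j=1}^m\beta_{\alpha_j},\qquad t:=\frac{\epsilon_N}{3\beta_{1/2}}.$$

Take the nodes $\lambda_i:=i$ for $1\le i\le N+1$, and write $t_i:=t(i)$ and $\Theta_i:=\Theta(i)$. Then $|t_i|\le\epsilon_N$, so $R\succ0$ by Lemma 2.4. Apply Lemma 2.3 with $\ell=1$ and

$$g_i:=(1,0,0,t_i\Theta_i)\quad(i\le N),\qquad g_{N+1}:=\Big(1,\frac{t_{N+1}}{k_0},\frac1{k_0},t_{N+1}\Theta_{N+1}\Big).$$

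With the convention $\xi_{N+1}:=1/k_0$, we have

$$u_i=(1,t_i\xi_i),\qquad v_i=(\xi_i,t_i\Theta_i),\qquad 1\le i\le N+1.$$

The functions $t$ and $t\Theta$ have degrees $1$ and $m+1$, so neither is constant on the first $N$ nodes. Hence the rows $g_i,w_i$ span $\mathbb R^4$, and $(\pi,\nu)=(2,2)$.

*Feasibility.* If all $\xi_i=1/k_0$, then

$$Z(\xi)_{ij}=\frac{1-k_0^{-2}+t_it_j(k_0^{-2}-\Theta_i\Theta_j)}{i+j}.$$

The last term of the numerator has modulus at most $\frac54\epsilon_N^2\le\epsilon_N$. So $Z(\xi)\succ0$ by Lemma 2.4.

*Yes-instances.* Suppose that $\prod_{j\in T}k_j=k_0$. Put $\theta:=\prod_{j\in T}\beta_{\alpha_j}$ and $\xi_i:=\theta(i)$, which agrees with the convention for $\xi_{N+1}$. The function $S:=\operatorname{diag}(\theta,\Theta/\theta)$ is inner of degree $m$, and $u_iS(i)=v_i$ for all $i$. Lemmas 2.1 and 2.3 give $r(A,B)\le N+m$.

*No-instances.* Suppose that some feasible matrix has rank less than $n-m-2$. Then $\operatorname{rank}Z(\xi)\le N-m-2$. By Lemma 2.1, there is an inner $S$ of degree at most $N-m-2$ with $u_iS(i)=v_i$ for all $i$.

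By Lemma 2.2, the left side of (3.4) vanishes at all $N+1$ nodes. Its product with

$$\chi(\lambda)\,(\lambda-\tfrac12)^2\prod_{j=1}^m(\lambda+\alpha_j)$$

is a polynomial of degree at most $N$. Hence (3.4) holds identically.

By Lemma 3.4, $S$ is diagonal and $S_{11}S_{22}=\Theta$. Both factors are inner, so $S_{11}=\pm\prod_{j\in T}\beta_{\alpha_j}$ for some $T$. The condition at the last node reads $S_{11}(N+1)=1/k_0$. Thus $\prod_{j\in T}k_j=k_0$, which is impossible for a no-instance. ■

The same construction gives an unconditional example.

**Example 3.6:** Take distinct $k_1,\dots,k_m$ and $N\ge2m+3$, and omit the last node, so that $\ell=0$ and $n=2N$. By the preceding argument, a feasible matrix of rank less than $n-m-2$ has

$$\xi_i=\pm\prod_{j\in T}\beta_{\alpha_j}(i),\qquad 1\le i\le N,$$

for some set $T$ and a common sign. Each such choice is feasible. Its rank is exactly $N+m$, because $\det S=\Theta$ forces $\deg S=m$. Different choices give different vectors $\xi$, since $N>2m$. So this equation has exactly $2^{m+1}$ lowest-rank solutions, of rank $n/2+m$, and *every other* semidefinite solution has rank at least $n-m-2$.

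### C. Rank Three

We now set the fourth coordinate of all rows to zero. The subset will be encoded in the choice of a spectral factor, and the instance will be repeated at $\ell$ widely separated scales.

**Proposition 3.7:** Let $k_0,\dots,k_m$ be an instance of Subset Product, let $\ell\ge1$, and put $n:=(4m+3)\ell$. In time polynomial in $\ell$ and the input length, one can compute a diagonal nonsingular $A\in\mathbb S^n$ and a matrix $B\in\mathbb S^n$ with $(\pi,\nu)=(2,1)$ such that $(P_0)$ is feasible and

- $r(A,B)\le(3m+1)\ell$ for a yes-instance;
- $r(A,B)=(3m+2)\ell$ for a no-instance.

*Proof:* Put $D:=m\ell$, $N:=2D+\ell$, $L:=8k_0(m+1)\ell$, and $\mu_s:=L^{2s}$ for $1\le s\le\ell$. Define

$$\Phi:=\prod_{s=1}^\ell\beta_{\mu_s},\qquad \Psi_j:=\frac{1+k_j\Phi}{k_j+\Phi}\quad(0\le j\le m).$$

Each $\Psi_j$ is inner of degree $\ell$, and $\Psi_j(\mu_s)=1/k_j$ for every $s$. Write $\Psi_1\cdots\Psi_m=\pm a_*/a$, where $a$ is monic and Hurwitz of degree $D$. The coefficients of $a$ are rational, and $a_*(\mu_s)\ne0$.

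*Step 1: Two further polynomials.* Let $p:=(\lambda+\mu_1)^D$. The linear map $q\mapsto pq_*+p_*q$ sends polynomials of degree at most $D$ to even polynomials of degree at most $2D$. An element of its kernel is divisible by $p$, so it is a scalar multiple of $p$ and hence zero. The map is therefore bijective, and we can solve

$$pq_*+p_*q=2aa_*$$

over $\mathbb Q$. Comparing leading coefficients shows that $q$ is monic of degree $D$.

On the imaginary axis, $\operatorname{Re}(q/p)=|a/p|^2>0$. By the minimum principle, $\operatorname{Re}(q/p)>0$ in the whole closed right half-plane. Put $c:=(p+q)/2$ and $b:=(p-q)/2$. Then $c$ is monic and Hurwitz of degree $D$, we have $\deg b<D$, and

$$aa_*+bb_*=cc_*. \tag{3.5}$$

A common zero of $b$ and $c$ would be a zero of both $p$ and $aa_*$. There is no such point, so $b$ and $c$ are coprime.

*Step 2: The instance.* Let $\Sigma$ be the sum of the absolute values of all coefficients of $a$, $b$ and $c$. Put $M:=\mu_\ell+2\Sigma/\epsilon_N$. For $\lambda\ge M$ we have

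$$|a_*(\lambda)|,\ |c_*(\lambda)|\ge\lambda^D/2,\qquad |b_*(\lambda)/c_*(\lambda)|\le2\Sigma/\lambda\le\epsilon_N.$$

Apply Lemma 2.3 with

$$\lambda_i:=Mi,\qquad t_i:=\frac{b_*(\lambda_i)}{c_*(\lambda_i)},\qquad g_i:=(1,0,0,0)\qquad(i\le N),$$

$$\lambda_{N+s}:=\mu_s,\qquad g_{N+s}:=\big(k_0a_*(\mu_s),\,b_*(\mu_s),\,c_*(\mu_s),\,0\big)\qquad(s\le\ell).$$

Lemma 2.4 gives $R\succ0$. The function $b_*/c_*$ has degree $D$ with $0<D<N$, so the $t_i$ are not all equal. The rows therefore span $\mathbb R^3\times\{0\}$, and $(\pi,\nu)=(2,1)$. The order of the equation is $2N+\ell=n$.

*Step 3: Upper bounds.* Let $\theta$ be a scalar inner function with $\theta(\mu_s)=1/k_0$ for all $s$. By (3.5), the function

$$S:=\frac1c\begin{pmatrix}a\theta&-b_*\theta\\ b&a_*\end{pmatrix}$$

is inner, has determinant $\theta c_*/c$, and satisfies

$$(a_*,\ \theta b_*)\,S=(\theta c_*,\ 0). \tag{3.6}$$

Put $\xi_i:=(\theta c_*/a_*)(\lambda_i)$ for $i\le N$. Then (3.6) gives $u_iS(\lambda_i)=v_i$ at all $N+\ell$ nodes. The choice $\theta=\Psi_0$ shows that the problem is always feasible and that

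$$r(A,B)\le N+D+\ell=(3m+2)\ell.$$

If $\prod_{j\in T}k_j=k_0$, choose $\theta:=\prod_{j\in T}\Psi_j$ instead. Now $a_*/\theta$ is a polynomial. Dividing the second column of $S$ by $\theta$ gives an inner function of degree $D$ that still satisfies (3.6). Hence $r(A,B)\le N+D=(3m+1)\ell$.

*Step 4: Solutions of small rank.* Assume that $r(A,B)<N+D+\ell$. It remains to show that we have a yes-instance. Lemmas 2.3 and 2.1 give a vector $\xi$ and an inner $S$ of degree less than $D+\ell$ with $u_iS(\lambda_i)=v_i$ for all $i$.

By Lemma 2.2 with $\vartheta=0$, the polynomial $\chi(c_*S_{12}+b_*\Delta)$ vanishes at $\lambda_1,\dots,\lambda_N$. Its degree is less than $2D+\ell=N$, so it is zero. By (2.1), this means that $S_{21}=b/c$. In particular, $c$ divides $\chi$.

The first column of $S$ has norm one on the imaginary axis, so (3.5) shows that $\theta:=cS_{11}/a$ is inner. Write $\theta=\pm\psi_*/\psi$ with $\psi$ Hurwitz. Since $\chi S_{11}$ is a polynomial, $\psi$ divides $(\chi/c)a$. Thus, counting multiplicities, the zeros of $\theta$ consist of some zeros of $\Psi_1\cdots\Psi_m$ and fewer than $\ell$ *extra* zeros.

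The first coordinate of the condition at $\mu_s$ says that $k_0\theta aa_*+bb_*=cc_*$ at that point. By (3.5),

$$\theta(\mu_s)=1/k_0,\qquad1\le s\le\ell. \tag{3.7}$$

*Step 5: Recovering a subset.* The open annuli $U_s:=\{z:\mu_s/L<|z|<L\mu_s\}$ are disjoint. Put

$$d_s(z):=\frac{|\mu_s-z|}{|\mu_s+z|},\qquad\kappa:=\frac{L-1}{L+1}.$$

For $z$ in the right half-plane we have $d_s(z)\le1$, and also $d_s(z)\ge\kappa$ if $z\notin U_s$. Moreover,

$$\kappa^{(m+1)\ell}\ge1-\frac1{4k_0}>\frac12. \tag{3.8}$$

Since $|\Phi|=\prod_sd_s$, every point with $|\Phi|\le1/2$ lies in one of the annuli. As $\zeta$ moves from $0$ to $-1/k_j$, the $\ell$ roots of $\Phi=\zeta$ move continuously from $\mu_1,\dots,\mu_\ell$ and cannot leave their annuli. So $\Psi_j$ has exactly one zero $z_{js}$ in each $U_s$, and

$$1\le k_j\,d_s(z_{js})\le\kappa^{-\ell}.$$

Choose $s$ such that $U_s$ contains no extra zero. The zeros of $\theta$ in $U_s$ are then the $z_{js}$ with $j$ in some set $T\subseteq\{1,\dots,m\}$. The number $|\theta(\mu_s)|$ is the product of $d_s(z)$ over the zeros of $\theta$, of which there are at most $(m+1)\ell$. By (3.7),

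$$\kappa^{(m+1)\ell}\le\frac1{k_0}\prod_{j\in T}k_j\le\kappa^{-m\ell}.$$

By (3.8), the integer $\prod_{j\in T}k_j$ differs from $k_0$ by less than one. It therefore equals $k_0$. ■

### D. Proof of the Main Theorem

*Proof of Theorem 3.1:* Replacing $(A,B)$ by $(-A,-B)$ exchanges $\pi$ and $\nu$ and preserves the feasible set. We may thus assume that $\pi\ge\nu$.

(i) Suppose that $\nu=0$. By [12, Theorem 3.1 and its proof], the optimal solution is supported on the sum of the positive eigenspaces of $A$. It is then orthogonal to the kernel of $X\mapsto AX+XA$. So it is the solution of least Frobenius norm of the linear equation, which rational linear algebra computes in polynomial time.

Suppose that $\pi=\nu=1$. Symmetric elimination gives $B=\rho(uu^\top-\gamma^2vv^\top)$ with $\rho,\gamma^2,u,v$ rational and $\gamma$ real. Take $e:=\rho(u+\gamma v)/2$ and $f:=u-\gamma v$. Gaussian elimination over $\mathbb Q(\gamma)$ finds the monic polynomial of least degree in each of $\mathcal V_1$ and $\mathcal V_2$. By the proof of Proposition 3.2, the smaller degree is $r(A,B)$, and one of the two polynomials is Hurwitz of that degree. Hermite's criterion identifies it, and (3.2) gives an optimal solution.

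(ii), (iii) Start from Proposition 3.7 or Proposition 3.5, respectively. To reach the prescribed $(\pi,\nu)$, take the direct sum with a constant number of scalar instances $(A,B)=(1,2)$ or $(-1,-2)$. First rescale the original pair $(A,B)$ so that its coefficient has no eigenvalue of modulus at most $\pi+\nu$, and multiply the scalar pairs by $1,2,3,\dots$ in turn. All entries of $X$ outside the diagonal blocks are then forced to vanish. Each scalar instance thus adds exactly one to the order and to the lowest rank.

In (ii), choose $\ell$ polynomial in $m$ and so large that $\ell>2n^{1-\delta}$. In (iii), choose $N$ polynomial in $m$ and so large that $m+\pi+\nu\le n^\delta<n/4$. The assertions follow from the NP-completeness of Subset Product. ■

**Remark 3.8:** The constant two in (iii) is best possible, for an elementary reason. Split $X$ into blocks according to the positive, negative and zero eigenspaces of $A$. The equation determines $X_{++}$ and $X_{--}$, so each has rank at most $r(A,B)$. The block $X_{00}$ does not occur in the equation. At a feasible matrix of least trace, the generalized Schur complement in that block therefore vanishes, and

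$$\operatorname{rank}X\le\operatorname{rank}X_{++}+\operatorname{rank}X_{--}\le2\,r(A,B).$$

For diagonal $A$, the middle quantity can be computed in polynomial time. So, unless P $=$ NP, no polynomial-time method has a better constant approximation ratio than the trace relaxation of [12], even for right-hand sides of rank four.

## IV. DISCRETE CASE

For $H\in\mathbb S^n$, the map $X\mapsto X-HXH$ is a Stein-type transformation in the sense of [12]. The Cayley transformation carries our results over to it.

**Lemma 4.1:** Let $A\in\mathbb S^n$ with $I+A$ nonsingular, and put $H:=(I-A)(I+A)^{-1}$. Then

$$X-HXH=2(I+A)^{-1}(AX+XA)(I+A)^{-1}$$

for every $X$. Every $H\in\mathbb S^n$ with $I+H$ nonsingular arises in this way.

*Proof:* The identity follows from

$$(I+A)X(I+A)-(I-A)X(I-A)=2(AX+XA).$$

Given $H$, take $A:=(I-H)(I+H)^{-1}$. ■

**Theorem 4.2:** Parts (i)–(iii) of Theorem 3.1 hold for the feasible instances of $(\hat P_0)$ with rational $H,B\in\mathbb S^n$ and $I+H$ nonsingular. The hardness statements hold even when $H$ is diagonal and positive definite.

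*Proof:* Lemma 4.1 converts between the two problems in polynomial time. It preserves the feasible set and the inertia of the right-hand side, which gives (i). For (ii) and (iii), first multiply $A$ and $B$ by a positive rational number so that $\|A\|<1$. The resulting $H$ is diagonal and positive definite. ■

**Remark 4.3:** Since $H$ and $-H$ define the same equation, part (i) also holds when $I-H$ is nonsingular. We have not treated part (i) when both $1$ and $-1$ are eigenvalues of $H$.

## V. CONCLUDING REMARKS

For feasible continuous Lyapunov equations with symmetric coefficient over the real semidefinite cone, the hypothesis $B\succeq0$ of [12] can be weakened to $\pi\nu\le1$ without losing polynomial-time solvability. Unless P $=$ NP, no further inertia can be added. When $\pi,\nu\ge2$, the best possible constant approximation ratio is two.

Two questions remain open here. The first is the best approximation ratio when $\min(\pi,\nu)=1$ and $\pi\nu\ge2$, where we prove only an additive lower bound. The second is whether the problem with a right-hand side of bounded rank is strongly NP-hard. The entries of our matrices $B$ have polynomially many bits, so the reductions do not settle this.

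## REFERENCES

[1] J. Agler and J. E. McCarthy, *Pick Interpolation and Hilbert Function Spaces*, Providence, RI: American Mathematical Society, 2002.

[2] D. Alpay and I. Gohberg, "Unitary rational matrix functions", in *Topics in Interpolation Theory of Rational Matrix-valued Functions*, Basel: Birkhäuser, 1988.

[3] B. D. O. Anderson and S. Vongpanitlerd, *Network Analysis and Synthesis*, Englewood Cliffs, NJ: Prentice-Hall, 1973.

[4] J. A. Ball, I. Gohberg, and L. Rodman, *Interpolation of Rational Matrix Functions*, Basel: Birkhäuser, 1990.

[5] V. Bolotnikov, "Boundary interpolation by finite Blaschke products", arXiv:1609.09843.

[6] M. Eisenberg-Nagy, M. Laurent, and A. Varvitsiotis, "Complexity of the positive semidefinite matrix completion problem with a rank constraint", arXiv:1203.6602.

[7] M. R. Garey and D. S. Johnson, *Computers and Intractability*, San Francisco: Freeman, 1979.

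[8] M. Hardt, R. Meka, P. Raghavendra, and B. Weitz, "Computational limits for matrix completion", arXiv:1402.2331.

[9] T. Kailath and A. H. Sayed, "Displacement structure: theory and applications", *SIAM Review*, vol. 37, pp. 297-386, 1995.

[10] P. Lancaster and M. Tismenetsky, *The Theory of Matrices*, 2nd ed., Orlando, FL: Academic Press, 1985.

[11] J. R. Li and J. White, "Low-rank solution of Lyapunov equations", *SIAM Review*, vol. 46, pp. 693-713, 2004.

[12] Z. Luo, J. Tao, and N. Xiu, "Lowest-rank solutions of continuous and discrete Lyapunov equations over symmetric cone". Theorem numbers refer to the preprint version.

[13] M. Mesbahi and G. P. Papavassilopoulos, "On the rank minimization problem over a positive semidefinite linear matrix inequality", *IEEE Trans. Auto. Contr.*, vol. 42, pp. 239-243, 1997.

[14] B. Recht, M. Fazel, and P. A. Parrilo, "Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization", *SIAM Review*, vol. 52, pp. 471-501, 2010.

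[15] L. Tunçel, S. A. Vavasis, and J. Xu, "Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices", arXiv:2209.05678.

[16] "Scalar $H_\infty$ rational approximation is NP-hard", arXiv:2612.46146.
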